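\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\<{\langle}
\def\>{\rangle}
\def\st{\text{\rm s.\,t.\ }}
\def\tr{\mathrm{tr}}
\def\neff{n_{\mathrm{eff}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Sharp Sample Size Threshold for\\ Robust Estimation using Enlarged Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scoring rule applied to an enlarged model estimates a target density together with the contamination ratio.
For the normal model with unknown mean and covariance, the empirical score is unbounded below, so the estimator has to be a local minimizer.
We ask how many samples are needed before a local minimizer exists.
In dimension $d$ and with the power parameter $\gamma$, we prove that no dataset of fewer than $1+\frac{\gamma}{1+\gamma}\frac{d(d+1)}{2}$ points has one.
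For fixed $\gamma$, no dataset yields a positive estimate of the contamination ratio unless its size is exponential in $d$.
For normal samples of polynomial size and $d^{-1+\kappa}\leq\gamma\leq d^{-\kappa}$, we then determine the exact threshold, which depends on the sample closest to the center.
Below it there is no local minimizer. Above it there is exactly one, and it consistently estimates the model parameter and the contamination ratio.
The threshold matches the first bound when $\gamma^2d\log d\to0$, and it is $d^{3/2+o(1)}$ when $\gamma$ is of order $d^{-1/2}$.
\end{abstract}

\section{Introduction}
Multivariate data are often collected with little control over their quality.
The analyst then needs both a fit to the regular part of the data and an estimate of how large that part is.

A well-established way to obtain the fit is to weight each sample by a power $\gamma$ of the model density \cite{windham,basu,fe}.
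Kanamori and Fujisawa \cite{kf} showed that the same weights answer the second question.
They multiplied the model $p_\theta$ by a constant $c\leq1$, fitted the enlarged model $cp_\theta$ by a H\"older score, and took $1-\widehat c$ as the contamination ratio.
Their optimization procedure assumes that the pseudo-spherical score has a unique local minimizer, and they expected uniqueness for small $\gamma$.
Their asymptotic theory concerns a fixed model, as does that of a recent Bayesian version \cite{fam}.

For the normal model, the assumption needs attention.
The global minimum is not attained; Nikai and Muroya \cite{nm} prove this also under an off-diagonal lasso penalty, and they restore a global minimum by a further penalty.
As for local minimizers, Chakraborty, Basu and Ghosh \cite{cbg} report that numerical methods for the density-power score fail when $d$ and $\gamma$ are large relative to the sample size.
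The existing high-dimensional theory does not tell whether there is anything to be found.
Results on M-estimators of scatter rely on monotonicity or contraction conditions on the weight function \cite{cps,rkn,lc}.
General results on non-convex empirical losses concern sample sizes at least of the order of the number of parameters \cite{mbm,ms}, which is about $d^2/2$ here.

In this paper, we determine when the estimator exists.
First, we give lower bounds that hold for every dataset and every dimension.
A local minimizer requires about $\gamma d^2/\{2(1+\gamma)\}$ samples, and a positive estimate of the contamination ratio requires exponentially many when $\gamma$ is fixed.
A similar bound on existence holds for the ordinary density-power estimator, so below it no algorithm can succeed.
Second, for normal samples we find an explicit statistic whose comparison with $\gamma d^2/2$ decides whether the number of local minimizers is zero or one.
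Without outliers, this count is over the whole parameter space.
To our knowledge, neither kind of result was previously available.

The article proceeds as follows.
Section~\ref{sec:score} describes the estimators.
Section~\ref{sec:any} gives the bounds for arbitrary data, and Section~\ref{sec:normal} gives the threshold for normal samples.
Section~\ref{sec:conc} discusses what is left open.
All proofs are in the appendix.

We use the following notation.
The integral of $f$ is $\<f\>$, and $N_d(\mu,\Sigma)$ is the $d$-dimensional normal distribution.
For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms.
For symmetric matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $A\bullet B=\tr(AB)$.

\section{Scoring Rules and Enlarged Models}
\label{sec:score}

\subsection{H\"older score with the normal model}
Let $\widetilde p$ be the empirical distribution of $x_1,\ldots,x_n\in\Rbb^d$.
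Let $\gamma>0$ and $\beta=\gamma/(1+\gamma)$.
The H\"older score \cite{kf14} and the pseudo-spherical score are
\begin{align*}
 S_\phi(f,g)=\phi\left(\frac{\<fg^\gamma\>}{\<g^{1+\gamma}\>}\right)\<g^{1+\gamma}\>,\qquad
 S_{\mathrm{sphere}}(f,g)=-\frac{\<fg^\gamma\>}{\<g^{1+\gamma}\>^{\beta}}.
\end{align*}
We assume that $\phi$ is continuously differentiable on $(0,\infty)$, that $\phi(1)=-1$ and $\phi'<0$, and that $(1+\gamma)\phi(z)-z\phi'(z)$ has the sign of $1-z$.
The density-power score, $\phi(z)=\gamma-(1+\gamma)z$, satisfies these conditions.

Let $p_\theta$ be the density of $N_d(\mu,\Sigma)$, and let $\Theta$ be the set of all $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite.
The three problems considered in \cite{kf} are
\begin{align}
 &\min_{c,\theta}S_\phi(\widetilde p,cp_\theta),\quad\st\ 0<c\leq1,\ \theta\in\Theta,\label{P1}\\
 &\min_{\theta}S_{\mathrm{sphere}}(\widetilde p,p_\theta),\quad\st\ \theta\in\Theta,\label{P2}\\
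 &\min_{\theta}S_\phi(\widetilde p,p_\theta),\quad\st\ \theta\in\Theta.\label{P3}
\end{align}
Problem \eqref{P2} defines the estimator of \cite{fe}, and \eqref{P3} includes that of \cite{basu}. Put
\begin{align*}
 q_i=(x_i-\mu)^T\Sigma^{-1}(x_i-\mu),\qquad
 Z(\theta)=\sum_{i=1}^ne^{-\gamma q_i/2},\qquad
 c(\theta)=\frac{(1+\gamma)^{d/2}Z(\theta)}{n}.
\end{align*}
Up to positive constant factors, the scores are
\begin{align}
 \label{eq:score}
 S_\phi(\widetilde p,cp_\theta)\propto\frac{c^{1+\gamma}\phi(c(\theta)/c)}{(\det\Sigma)^{\gamma/2}},\qquad
 S_{\mathrm{sphere}}(\widetilde p,p_\theta)\propto-\frac{Z(\theta)}{(\det\Sigma)^{\beta/2}}.
\end{align}
As a function of $c$, the first score strictly decreases up to $c(\theta)$ and then strictly increases. Its minimum is $-(-S_{\mathrm{sphere}})^{1+\gamma}$.
Hence, as in \cite{kf}, the local solutions of \eqref{P1} with $c<1$ are exactly the points $(c(\theta),\theta)$ such that $\theta$ is a local solution of \eqref{P2} and $c(\theta)<1$.
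Here a local solution means a local minimizer, not necessarily strict.

\subsection{Local solutions}
Taking $\mu=x_1$ and $\Sigma\to0$ shows that \eqref{P1} and \eqref{P2} are unbounded below, so only local solutions are meaningful.
We describe them by the weights $\pi_i=e^{-\gamma q_i/2}/Z(\theta)$ and their entropy $H=-\sum_i\pi_i\log\pi_i$.

\begin{lemma}
 \label{lem:local}
 At a local solution of any of \eqref{P1}--\eqref{P3}, there is $b>0$ with $\beta-2d^{-1}\log n\leq b\leq\gamma$ such that
 \begin{align*}
  \mu=\sum_i\pi_ix_i,\qquad V:=\sum_i\pi_i(x_i-\mu)(x_i-\mu)^T=\frac b\gamma\Sigma.
 \end{align*}
 We have $b\geq\beta$ for \eqref{P1}, and $b=\beta$ for \eqref{P2}.
 With $r_i=(x_i-\mu)^TV^{-1}(x_i-\mu)$ and $g(r)=r+\frac{d-1}{2d}r^2$,
 \begin{gather}
  \pi_i=e^{-H-b(r_i-d)/2},\qquad
  \log\{nc(\theta)\}=H+\frac d2\{\log(1+\gamma)-b\},\label{eq:entropy}\\
  \pi_i\{1+bg(r_i)\}\leq1,\qquad i=1,\ldots,n.\label{eq:cap}
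 \end{gather}
\end{lemma}

The estimating equations for $\mu$ and $\Sigma$ are well known.
The inequality \eqref{eq:cap} is a second-order condition.
If a sample carried more weight than it allows, the score could be improved by stretching $\Sigma$ toward that sample.

\section{Lower Bounds for Arbitrary Data}
\label{sec:any}
Let us define
\begin{align*}
 m_0=1+\frac{\beta d(d+1)}{2},\qquad \Lambda_\gamma=\frac12\{\log(1+\gamma)-\beta\}>0.
\end{align*}
Lemma~\ref{lem:local} and the following theorem are proved in Appendix~\ref{app:any}.

\begin{theorem}
 \label{thm:any}
 Let $d\geq1$, $\gamma>0$ and $x_1,\ldots,x_n\in\Rbb^d$ be arbitrary.
 \begin{enumerate}
  \item If \eqref{P1} or \eqref{P2} has a local solution, then $n\geq m_0$.
        If \eqref{P3} has a local solution, then $n\geq m_0-(d+1)\log n$.
  \item Every local solution of \eqref{P1} with $\widehat c<1$ satisfies $n\widehat c\geq e^{d\Lambda_\gamma}$.
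        If $\beta d\geq6\log(d+1)$, it satisfies
        \begin{align*}
         n\widehat c\geq m_0\,e^{d\Lambda_\gamma}.
        \end{align*}
 \end{enumerate}
\end{theorem}

\begin{remark}
 The second statement bounds the number of samples that the method declares to be regular, whatever the data look like.
 For $d=100$ and $\gamma=0.5$, problem \eqref{P1} has no local solution when $n\leq1684$, and it cannot report any contamination when $n\leq60000$.
 The exponent $d\Lambda_\gamma$ is the Kullback-Leibler divergence of $N_d(\mu,\Sigma/(1+\gamma))$ from $N_d(\mu,\Sigma)$.
 Thus the factor $e^{d\Lambda_\gamma}$ is a deterministic counterpart of the sample size needed in importance sampling \cite{cd}.
\end{remark}

\section{Normal Samples under Heavy Contamination}
\label{sec:normal}

\subsection{Existence and Uniqueness}
Fix $\kappa\in(0,1/2)$, $K>1$ and $\rho\in(0,1)$.
We let $d\to\infty$, with $\gamma$, $n_0$ and $n$ depending on $d$ so that
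\begin{align*}
 d^{-1+\kappa}\leq\gamma\leq d^{-\kappa},\qquad d<n_0\leq n\leq d^K.
\end{align*}
For larger $\gamma$, Theorem~\ref{thm:any} already excludes $\widehat c<1$ at these sample sizes.

The regular samples $x_1,\ldots,x_{n_0}$ are i.i.d.\ normal.
By affine equivariance, we take their distribution to be $N_d(0,I)$.
The other $n-n_0$ samples are outliers. They may depend on the regular samples, and we assume only that they lie in the tail, $|x_i|^2\geq(1+\rho)d$.
Outliers can form a normal cluster with a local solution of its own, so in their presence we count the solutions in a fixed neighborhood of the target:
\begin{align*}
 \Theta_0=\begin{cases}\Theta,&n=n_0,\\ \{(\mu,\Sigma):|\mu|<1,\ \|\Sigma-I\|<\rho/4\},&n>n_0.\end{cases}
\end{align*}

An informal calculation suggests the answer.
Put $m=\gamma d^2/2$ and $u_i=m\pi_i$.
A sample of weight $\pi_i$ reduces its own squared distance $r_i$ by about $\pi_id^2$, which multiplies its weight by $e^{u_i}$.
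Hence $u_ie^{-u_i}$ should be proportional to $e^{-\gamma|x_i|^2/2}$.
By \eqref{eq:cap}, no $u_i$ can be much larger than one, and the innermost sample reaches this limit first.
Let $T:[0,e^{-1}]\to[0,1]$ be the inverse of $u\mapsto ue^{-u}$, known as the tree function.
The largest available value of $\sum_iu_i$ is then
\begin{align*}
 \neff=\sum_{i=1}^{n_0}T\left(\exp\Big\{-1-\frac\gamma2\big(|x_i|^2-q_{\min}\big)\Big\}\right),\qquad
 q_{\min}=\min_{j\leq n_0}|x_j|^2,
\end{align*}
whereas the required value is $m$.
The next theorem shows that this comparison is exact. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}
 \label{thm:main}
 Fix $\delta>0$. With probability tending to one, the following statements hold.
 \begin{enumerate}
  \item If $\neff\leq(1-\delta)\gamma d^2/2$, none of \eqref{P1}--\eqref{P3} has a local solution with $\theta\in\Theta_0$.
  \item If $\neff\geq(1+\delta)\gamma d^2/2$, problem \eqref{P2} has exactly one local solution $\widehat\theta=(\widehat\mu,\widehat\Sigma)$ in $\Theta_0$. It satisfies
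        \begin{align*}
         |\widehat\mu|+\|\widehat\Sigma-I\|=o(1),\qquad c(\widehat\theta)=(1+o(1))\frac{n_0}{n}.
        \end{align*}
        In particular, if $\limsup n_0/n<1$, then $(c(\widehat\theta),\widehat\theta)$ is the unique local solution of \eqref{P1} in $(0,1)\times\Theta_0$.
 \end{enumerate}
\end{theorem}

\subsection{Critical Sample Size}
We call the sequence $(\gamma,n_0)$ \emph{subcritical} if, for some $\delta>0$, the hypothesis of the first statement in Theorem~\ref{thm:main} holds with probability tending to one.
We define \emph{supercritical} in the same way from the second statement.
The following theorem is proved in Appendix~\ref{app:size}.

\begin{theorem}
 \label{thm:size}
 Let $m=\gamma d^2/2$.
 \begin{enumerate}
  \item Define
        \begin{align*}
         n_*=\begin{cases}
              m\big/T\big(e^{-1-a\sqrt{3/2}}\big),&\text{if }\gamma\sqrt{d\log d}\to a\in[0,\infty),\\[1mm]
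              \exp\big\{\big(\sqrt{1+\log m}+a/2\big)^2\big\},&\text{if }\gamma=a/\sqrt d\text{ with }a>0\text{ fixed}.
             \end{cases}
        \end{align*}
        The sequence is subcritical if $\limsup n_0/n_*<1$, and supercritical if $\liminf n_0/n_*>1$.
  \item Suppose $\gamma\sqrt{d/\log d}\to a\in(0,\infty]$ and $\log n_0/\log d\to\nu$.
        The sequence is subcritical if $\nu<(\sqrt{3/2}+a/2)^2$, and supercritical if $\nu>(\sqrt{3/2}+a/2)^2$.
 \end{enumerate}
\end{theorem}

\begin{remark}
 If $\gamma^2d\log d\to0$, then $n_*=\gamma d^2/2\sim m_0$.
 In this range both statements of Theorem~\ref{thm:any} concerning \eqref{P1} are sharp, including the constant, and normal samples are as favorable as any data can be.
\end{remark}

\begin{remark}
 The squared distances of regular samples fluctuate on the scale $\sqrt d$, and the weights respond on that scale only if $\gamma$ is at least of order $d^{-1/2}$.
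 This costs at least $d^{3/2+o(1)}$ samples, even for clean data.
 The sample covariance, in contrast, is consistent in operator norm as soon as $n_0/d\to\infty$.
\end{remark}

\section{Conclusion}
\label{sec:conc}
We studied whether the estimator defined by the enlarged normal model exists.
Each sample raises its own weight through the fitted covariance, and this feedback removes every local minimizer when the sample is small.
For normal samples we located the transition exactly.
Above it, the uniqueness assumed in \cite{kf} holds in $\Theta_0$, and the contamination ratio is estimated consistently.

Theorem~\ref{thm:any} has no restriction on $\gamma$ or $n$, but we have not determined the exact threshold when $\gamma$ is of order $1/d$ or when $n$ is superpolynomial in $d$.
Outliers that overlap the target are also outside Theorem~\ref{thm:main}.
It would be interesting to know whether computing each weight without its own sample lowers the required sample size.

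\appendix

\section{Proofs of Lemma~\ref{lem:local} and Theorem~\ref{thm:any}}
\label{app:any}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
 We regard a local solution of \eqref{P2} as a local minimizer $(c(\theta),\theta)$ of $S_\phi(\widetilde p,cp_\theta)$ over $c>0$, and we put $c=1$ for \eqref{P3}.
 Let $z=c(\theta)/c$.
 By \eqref{eq:score} and $\phi'<0$, the parameter $\theta$ locally maximizes $Z$ among the parameters with the same $\det\Sigma$.
 The first-order conditions give $\mu=\sum_i\pi_ix_i$ and $V=(b/\gamma)\Sigma$ for some $b\geq0$.
 Hence $\gamma\sum_i\pi_iq_i=bd$ and $H=\log Z+bd/2$, which is the second identity in \eqref{eq:entropy}.

 Differentiating \eqref{eq:score} along $e^t\Sigma$ gives $bz\phi'(z)=\gamma\phi(z)$.
 By the assumption on $\phi$, the difference $b-\beta$ has the sign of $z-1$.
 We have $z=1$ for \eqref{P2}, and $z\geq1$ for \eqref{P1} because $c=\min\{1,c(\theta)\}$.
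 Whenever $z\neq1$, we have $c=1$ and $z=c(\theta)$.
 Since $0\leq H\leq\log n$, the identity just proved gives $b\leq\log(1+\gamma)$ if $z>1$, and $b\geq\log(1+\gamma)-2d^{-1}\log n$ if $z<1$.
 The bounds on $b$ follow from $\beta\leq\log(1+\gamma)\leq\gamma$.
 If $b=0$, then $Z=n$ and $z>1$, a contradiction.
 So $b>0$ and $\gamma q_i=br_i$, which gives the first identity in \eqref{eq:entropy}.

 Let $y_i=V^{-1/2}(x_i-\mu)$. These points have mean zero and covariance $I$ under $\pi$.
 For $a\in\Rbb^d$ and a symmetric matrix $A$, consider the path in $\Theta$ along which $\gamma q_i=b(y_i+ta)^Te^{tA}(y_i+ta)$.
 With $f_i=y_i^TAy_i+2a^Ty_i$, we have at $t=0$
 \begin{align}
  \label{eq:second}
  (\log Z)'=-\frac b2\tr A,\qquad
  (\log Z)''=\frac{b^2}4\mathrm{Var}_\pi(f)-\frac b2\big(\|A\|_F^2+2|a|^2\big).
 \end{align}
 Fix $i$, and choose $a=y_i$ and $A=y_iy_i^T-(r_i/d)I$.
 Then $\det\Sigma$ is constant along the path, so $(\log Z)''\leq0$.
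 Moreover, $f_i=\|A\|_F^2+2|a|^2=2g(r_i)$.
 As $f$ has mean zero under $\pi$, the Cauchy-Schwarz inequality gives $\mathrm{Var}_\pi(f)\geq\pi_if_i^2/(1-\pi_i)$.
 Therefore $b\pi_ig(r_i)\leq1-\pi_i$, which is \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
 Sum \eqref{eq:cap} over $i$.
 Since $g$ is convex and $\sum_i\pi_ir_i=d$, we obtain $n\geq1+bg(d)=1+bd(d+1)/2$.
 The first statement follows from the lower bounds on $b$.

 If $\widehat c<1$, then $b=\beta$ and $n\widehat c=e^{H+d\Lambda_\gamma}$ by \eqref{eq:entropy}, and $H\geq0$.
 Suppose $\beta d\geq6\log(d+1)$, which forces $\log(d+1)\geq2$.
 Choose $i$ with $r_i=td$ and $t\leq1$. By \eqref{eq:entropy} and \eqref{eq:cap},
 \begin{align*}
  H\geq\log\{1+\beta g(td)\}+3(1-t)\log(d+1).
 \end{align*}
 If $t\leq1/3$, then $H\geq2\log(d+1)\geq\log m_0$.
 If $t>1/3$, then $1+\beta g(td)\geq t^2m_0$ and $2\log t\geq-6(1-t)$, so again $H\geq\log m_0$.
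\end{proof}

\section{Preliminaries on Normal Samples}
\label{app:pre}
From now on, $d$ is sufficiently large, and $i$ ranges over the regular samples unless stated otherwise.
Constants $C$ may change from line to line and depend only on $\kappa,K,\rho,\delta$.
A quantity is \emph{negligible} if it is $O(d^{-p})$ for every $p$. Put
\begin{align*}
 L=\log d,\qquad \eta_0=L^2d^{-\kappa/2},\qquad \eta=d^{-\kappa/11},
\end{align*}
so that $L^p\eta_0=o(\eta^5)$ for every $p$.
For $x\in\Rbb^d$, write $X=(1,x^T)^T$. For $a\in\Rbb^{n_0}$, define
\begin{align*}
 \Phi_i=X_iX_i^T-I,\qquad \Phi a=\sum_ia_i\Phi_i,\qquad \Delta(a)=\frac{\Phi a}m,\qquad |a|_m^2=|a|^2+\frac{|a|_1^2}m.
\end{align*}
Let $|\cdot|_*$ be the dual norm of $|\cdot|_m$. Clearly $|v|_*\leq|v|$, and testing against sign vectors gives
\begin{align}
 \label{eq:count}
 |v|_\infty\leq\sqrt2\,|v|_*,\qquad
 \min\big\{\#\{i:|v_i|>t\},\lfloor m\rfloor\big\}\leq2|v|_*^2/t^2.
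\end{align}

Part (b) of the next lemma is a restricted isometry property of the type proved in \cite{alpt}.
We include a short proof, using the reduction to flat vectors from \cite{bdfkk}.

\begin{lemma}
 \label{lem:event}
 With probability tending to one, the following hold.
 \begin{itemize}
  \item[(a)] $\big||x_i|^2-d\big|\leq C\sqrt{dL}$ for all $i$.
  \item[(b)] $\big|d^{-2}\,\Phi a\bullet\Phi a'-a^Ta'\big|\leq C\eta_0|a|_m|a'|_m$ for all $a,a'$.
  \item[(c)] $|\Phi a\bullet B|\leq C(L|a|_1+jd)\|B\|_F$ whenever $|a|_\infty\leq3$ and $B$ is symmetric of rank at most $j$.
  \item[(d)] $\|\Delta(v)\|\leq C\eta_0$ whenever $|v|_1\leq2m$ and $v_i=\psi(|x_i|^2)$ for a non-increasing $\psi:\Rbb\to[0,3]$.
  \item[(e)] Let $P=N_d(0,I)$, and let $\#E$ be the number of regular samples in $E$. Then
        \begin{align*}
         \tfrac12n_0P(E)-CvL\leq\#E\leq2n_0P(E)+CvL
        \end{align*}
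        holds with $v=1$ for all balls $E=\{|x|^2<t\}$. It holds with $v=dL^3$ for all sets $E=\{X^TQX\leq1,\,|x|^2<t\}$ with $Q$ positive semidefinite of rank at most $L^3$.
 \end{itemize}
\end{lemma}

\begin{proof}
 For a fixed symmetric $B$ with $\|B\|_F=1$, the centered Gaussian quadratic polynomial $\Phi_i\bullet B$ satisfies $\mathrm E\exp(|\Phi_i\bullet B|/C)\leq2$.
 Hence, for any fixed $B$ and index set $S$,
 \begin{align}
  \label{eq:tail}
  \Pr\Big\{\sum_{i\in S}|\Phi_i\bullet B|>C(|S|+t)\|B\|_F\Big\}\leq e^{-t}.
 \end{align}
 Part (a) is the usual chi-square tail bound.

 (b) By (a), $\|\Phi_i\|_F^2=d^2\{1+O(\sqrt{L/d})\}$, which accounts for the diagonal terms.
 The off-diagonal part is
 \begin{align}
  \label{eq:split}
  \sum_{i\neq j}a_ia_j'\,\Phi_i\bullet\Phi_j=4\,\mathrm E_S\big[\Phi a_S\bullet\Phi a'_{S^c}\big],
 \end{align}
 where $S$ is a uniformly random index set and $a_S$ is the restriction of $a$ to $S$.
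 Let $\sigma,\sigma'\in\{0,\pm1\}^{n_0}$ have disjoint supports of sizes $k\geq k'$.
 There are at most $e^{CkL}$ such pairs for each $k$.
 Conditioning on $\Phi\sigma'$ in \eqref{eq:tail} and taking a union bound, we obtain $|\Phi\sigma\bullet\Phi\sigma'|\leq CLk\|\Phi\sigma'\|_F$ for all pairs.
 Let $A_k$ be the maximum of $\|\Phi\sigma\|_F$ over supports of size at most $k$.
 By \eqref{eq:split}, $A_k^2\leq2d^2k+CLkA_k$, so $A_k\leq C(d\sqrt k+Lk)$.
 Thus, for disjoint supports of any sizes,
 \begin{align*}
  |\Phi\sigma\bullet\Phi\sigma'|\leq CLd\big(k\sqrt{k'}+k'\sqrt k\big)+CL^2kk'.
 \end{align*}
 Any $a$ equals $\int_0^\infty\sigma(t)dt$ with $\sigma_i(t)=\mathrm{sign}(a_i)\mathbf 1[|a_i|>t]$.
 The support sizes $k(t)$ satisfy $\int k(t)dt=|a|_1$ and $\int\sqrt{k(t)}dt\leq C\sqrt L|a|$.
 Integrating, we bound \eqref{eq:split} by $C(L^{3/2}d\sqrt m+L^2m)|a|_m|a'|_m\leq C\eta_0d^2|a|_m|a'|_m$.

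 (c) The symmetric matrices of rank at most $j$ and unit Frobenius norm have a $1/4$-net of size $e^{Cjd}$; see \cite[Lemma 3.1]{cp}.
 By \eqref{eq:tail}, $\sum_{i\in S}|\Phi_i\bullet B|\leq C(|S|L+jd)$ for all $S$, all $j$ and all $B$ in the net.
 The difference between a matrix and its net point is a sum of two symmetric matrices of rank at most $j$ and norm at most $1/4$. So the bound extends to all $B$ with a factor of two.
 Finally, $|\Phi a\bullet B|$ is at most three times the sum of the $\lceil|a|_1/3\rceil$ largest values of $|\Phi_i\bullet B|$.

 (d) The matrix Bernstein inequality \cite{tropp} states that a sum of independent centered symmetric $p\times p$ matrices, each of norm at most $R$ and with total variance of norm at most $\sigma^2$, has norm above $t$ with probability at most $2p\exp\{-t^2/(2\sigma^2+2Rt/3)\}$.
 Condition on radii satisfying (a).
 Each $\Phi_i$ then has norm at most $Cd$, mean of norm at most $C\sqrt{L/d}$, and variance of norm at most $Cd$.
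 So, simultaneously for all $k$, the sum of $\Phi_i$ over the $k$ innermost samples has norm at most $C(\sqrt{kdL}+dL+k\sqrt{L/d})$.
 Integrating over the level sets of $v$ gives $\|\Phi v\|\leq C(\sqrt{mdL}+dL+m\sqrt{L/d})\leq C\eta_0m$.

 (e) A class defined by two polynomial inequalities of bounded degree in $k$ real parameters has VC dimension $O(k)$ \cite{gj}.
 Writing $Q=W^TW$, we see that both classes have VC dimension $O(v)$.
 The relative deviation inequalities \cite[Theorem 5.1]{bbl} give, with probability $1-O(1/d)$ and uniformly in $E$,
 \begin{align*}
  |\#E-n_0P(E)|\leq C\sqrt{vL\max\{\#E,n_0P(E)\}}.
 \end{align*}
 This implies (e).
\end{proof}

We record three consequences on this event.
Let $\mathcal U=\{u\in[0,3]^{n_0}:\sum_iu_i=m\}$, so that $|u|_m\leq2\sqrt m$ on $\mathcal U$.
First, (b) gives $\|\Phi a\|_F\leq2d|a|_m$, and by duality
\begin{align}
 \label{eq:dual}
 \big|(\tfrac\gamma2\Phi_i\bullet B)_i\big|_*\leq\sqrt{2\gamma m}\,\|B\|_F.
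\end{align}
Second, let $u\in\mathcal U$. By (c), the $\lfloor m/d\rfloor$ largest squared eigenvalues of $\Delta(u)$ have sum at most $CL^2$.
Hence $\|\Delta(u)\|\leq CL$, at most $CL^2$ eigenvalues lie below $-1/2$, and
\begin{align}
 \label{eq:frob}
 \|\Delta(u)\|_F\leq C\gamma^{-1/2},\qquad
 \|\Delta(u)^2\|_F\leq CL^2+CL\sqrt{d/m}\,\|\Delta(u)\|_F\leq C\eta_0\gamma^{-1/2}.
\end{align}
Third, call $u\in\mathcal U$ \emph{nearly radial} if some non-increasing $\psi:\Rbb\to[0,3]$ satisfies $\psi(|x_i|^2)=\{1+O(\eta^2)\}u_i$ for all but $O(\eta^2m)$ indices.
The two vectors are then at $\ell_1$ distance $O(\eta^2m)$. By (d), and (c) with $j=1$,
\begin{align}
 \label{eq:radial}
 \|\Delta(u)\|\leq\eta/2\quad\text{for every nearly radial }u.
\end{align}

The next lemma concerns only the radii. Put
\begin{align*}
 s=\gamma\sqrt{d/2},\qquad \ell=\sqrt{2\log n_0},\qquad \zeta_i=\frac{d-|x_i|^2}{\sqrt{2d}},\qquad w_i=e^{s\zeta_i-s^2/2},
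\end{align*}
and let $\zeta_{\max}$ and $w_{\max}$ be the maxima over $i$.
For $0<\lambda\leq1$, let $v_i(\lambda)=T(\lambda w_i/(ew_{\max}))$, so that $\neff=\sum_iv_i(1)$.

\begin{lemma}
 \label{lem:radii}
 We have $\zeta_{\max}=\ell+o_p(1)$.
 Along a sequence with $\ell-s\leq\sqrt L$, we have $\neff\leq d$ with probability tending to one.
 Along a sequence with $\ell-s>\sqrt L$,
 \begin{align}
  \label{eq:neff}
  \neff=(1+o_p(1))\,n_0\,T\big(e^{-1-s\zeta_{\max}+s^2/2}\big),
 \end{align}
 and the probability vector proportional to $v(\lambda)$ has entropy $\log n_0-s^2/2+o_p(1)$, uniformly in $\lambda$.
\end{lemma}

\begin{proof}
 For a large $C$, all $\zeta_i$ lie in $[-C\sqrt L,C\sqrt L]$ with probability tending to one, and we restrict all moments to this interval.
 By Stirling's formula, the density of $\zeta_i$ there is the standard normal density times $1+O(d^{-1/3})$.
 This gives the claim on $\zeta_{\max}$.

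 Suppose $s\geq s':=\ell-\sqrt L>0$. By $T(y)\leq ey$ and Markov's inequality,
 \begin{align*}
  \neff\leq\sum_ie^{s'(\zeta_i-\zeta_{\max})}\leq\exp\{(\ell-s')^2/2+o_p(L)\}=d^{1/2+o_p(1)}.
 \end{align*}

 Suppose now $\ell-s>\sqrt L$, and put $y_i=\zeta_i-s$.
 Under the law tilted by $w_i$, the variable $y_i$ is standard normal up to the same truncation and factor.
 The terms with $y_i>\sqrt L/2$ therefore contribute $O_p(d^{-1/8})$ to $n_0^{-1}\sum_iw_i(1+|y_i|)$.
 The other terms have $w_i/n_0\leq d^{-1/2}$, so Chebyshev's inequality yields
 \begin{align}
  \label{eq:lln}
  \sum_i\frac{w_i}{n_0}=1+O_p(d^{-1/8}),\qquad
  \sum_i\frac{w_iy_i}{n_0}=O_p(d^{-1/8}),\qquad
  \sum_i\frac{w_i|y_i|}{n_0}=O_p(1).
 \end{align}
 With probability tending to one, $w_{\max}\geq1$.
 Let $\bar v=T(\lambda/(ew_{\max}))$.
 Since $T(y)=ye^{T(y)}$, we have $v_i(\lambda)=\bar vw_if_i$ with $f_i=e^{v_i(\lambda)-\bar v}\in[e^{-1},e]$. We claim that
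 \begin{align}
  \label{eq:f}
  \sup_\lambda\sum_i\frac{w_i}{n_0}|f_i-1|(1+s|y_i|)=o_p(1).
 \end{align}
 If $s\leq L^{-1/4}$, then $w_i$ and $f_i$ tend to one uniformly over $|y_i|\leq L^{1/8}$, and the remaining terms contribute $O_p(L^{-1/8})$ by \eqref{eq:lln}.
 If $s>L^{-1/4}$, then for $y_i\leq\sqrt L/2$ both $w_i/w_{\max}$ and $1/w_{\max}$ are at most $\exp(-L^{1/4}/3)$, so $|f_i-1|\leq C\exp(-L^{1/4}/3)$. The remaining terms contribute $O_p(\sqrt Ld^{-1/8})$, since $s\leq\ell$.
 This proves \eqref{eq:f}.

 Thus $\bar f=n_0^{-1}\sum_iw_if_i=1+o_p(1)$, which gives \eqref{eq:neff}. The entropy equals
 \begin{align*}
  \log(n_0\bar f)-\frac{s^2}2-\sum_i\frac{w_if_i}{n_0\bar f}(sy_i+\log f_i),
 \end{align*}
 and the last sum is $o_p(1)$ by \eqref{eq:lln} and \eqref{eq:f}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We work on the event of Lemma~\ref{lem:event}.
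We first modify the estimating equation so that it always has a unique solution. Then we compare every local solution with it.

\subsection{An auxiliary equation}
Let $\mathcal B=[\beta-2KL/d,\gamma]$. For $b\in\mathcal B$, we have $b/\gamma=1+O(\eta_0)$.
Let $\chi(t)=t^2/(1+t)$ on $[-\eta,\eta]$, extended continuously by constants outside.
This function is $3\eta$-Lipschitz, and $|\chi(t)|\leq2t^2$. Define
\begin{align*}
 B(u)=-\Delta(u)+\chi(\Delta(u)),\qquad e_i(u)=u_i+\frac b2\,\Phi_i\bullet B(u).
\end{align*}
When $\|\Delta(u)\|\leq\eta$, we have $B(u)=(I+\Delta(u))^{-1}-I$. For any $a$,
\begin{align*}
 a^Te(u)=a^Tu-\frac b\gamma d^{-2}\,\Phi a\bullet\Phi u+\frac b2\,\Phi a\bullet\chi(\Delta(u)).
\end{align*}
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.
So Lemma~\ref{lem:event}(b), \eqref{eq:dual} and \eqref{eq:frob} give
\begin{align}
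 |e(u)-e(u')|_*&\leq C\eta|u-u'|_m,&&u,u'\in\Rbb^{n_0},\label{eq:lip}\\
 |e(u)|_*&\leq C\eta_0\sqrt m,&&u\in\mathcal U.\label{eq:small}
\end{align}

Let $h:(0,3)\to\Rbb$ be an increasing $C^1$ bijection such that $h(v)=\log v-v$ for $v\leq1-1/L$, $vh'(v)=1/L$ on $[1-1/L,2]$, and $vh'(v)\geq1/L$ everywhere.
On $[1-1/L,1+1/L]$, it differs from $\log v-v$ by at most $3/L^2$.
For $\xi\in\Rbb^{n_0}$, consider the equation
\begin{align}
 \label{eq:aux}
 h(u_i)=\alpha-\frac b2|x_i|^2-e_i(u)+\xi_i\ \text{ for all }i,\qquad u\in\mathcal U,\ \alpha\in\Rbb.
\end{align}

\begin{lemma}
 \label{lem:aux}
 Suppose $3n_0>m$. With probability tending to one, the following hold for all $b\in\mathcal B$.
 If $u$ and $u'$ solve \eqref{eq:aux} with $\xi$ and $\xi'$, then
 \begin{align}
  \label{eq:stable}
  |u-u'|_m\leq6L|\xi-\xi'|_*.
 \end{align}
 For $\xi=0$ there is a unique solution $\widehat u$, and $\|\Delta(\widehat u)\|\leq\eta/2$ and $|e(\widehat u)|_\infty\leq C\eta$.
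\end{lemma}

\begin{proof}
 By the Cauchy-Schwarz inequality,
 \begin{align*}
  \sum_i(u_i-u_i')\{h(u_i)-h(u_i')\}
  &\geq\frac1L\sum_i\frac{(u_i-u_i')^2}{\max\{u_i,u_i'\}}\\
  &\geq\frac1L\max\Big\{\frac{|u-u'|^2}3,\frac{|u-u'|_1^2}{2m}\Big\}\geq\frac{|u-u'|_m^2}{5L}.
 \end{align*}
 Substitute \eqref{eq:aux} on the left. The constants $\alpha$ cancel because $\sum_i(u_i-u_i')=0$, and \eqref{eq:lip} gives \eqref{eq:stable}.

 For existence, map $u$ to $(h^{-1}(\alpha-\frac b2|x_i|^2-e_i(u)))_i$, where $\alpha$ makes the sum equal to $m$.
 This is a continuous map of $\mathcal U$ into itself, and Brouwer's theorem applies.
 By \eqref{eq:small} and \eqref{eq:count}, $|e_i(\widehat u)|\leq\eta^4$ for all but $2\eta^2m$ indices.
 Since $\log h^{-1}$ is $L$-Lipschitz, $\widehat u$ is nearly radial, and \eqref{eq:radial} bounds $\|\Delta(\widehat u)\|$.

 For the last claim we use a leave-one-out argument, in the manner of \cite{elk}.
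 Fix $b$ and $i$, and let $P_i$ set the $i$th coordinate to zero.
 Let $u'$ solve \eqref{eq:aux} with $\xi=0$ and with $e(u)$ replaced by $P_ie(P_iu)$.
 The above proof of existence and uniqueness applies, and it uses Lemma~\ref{lem:event}(b) only for the samples other than $x_i$.
 Hence $B'=B(P_iu')$, set to zero when that property fails, depends on $x_i$ only through $|x_i|$.

 Write $x_i=(|x_i|/|y|)y$, where $y\sim N_d(0,I)$ is independent of $|x_i|$ and of the other samples.
 We apply \eqref{eq:tail} to $y$, separately to the quadratic and the linear part of $B'$.
 The ratio $|x_i|/|y|$ is $1+O(\sqrt{L/d})$, and the trace of the quadratic part is at most $\sqrt d\|B'\|_F$ in absolute value.
 Thus, for any fixed $p$ and outside a further event of probability $d^{-p}$, we have $|\Phi_i\bullet B'|=O(L\|B'\|_F)$. Consequently,
 \begin{align*}
  |e_i(P_iu')|=\frac b2|\Phi_i\bullet B'|=O(L\sqrt\gamma)\leq\eta.
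 \end{align*}
 Now $u'$ solves \eqref{eq:aux} with $\xi=e(u')-P_ie(P_iu')$, and $|\xi|_*\leq C\eta$ by \eqref{eq:lip}.
 By \eqref{eq:stable}, $|\widehat u-P_iu'|_m\leq C$, and then \eqref{eq:lip} and \eqref{eq:count} give $|e_i(\widehat u)|\leq C\eta$.

 Take a union bound over $i$ and over a grid in $\mathcal B$ of mesh $d^{-K-4}$.
 Moving $b$ to the nearest grid point changes $e$ and the right side of \eqref{eq:aux} by $O(d^{-2})$ in Euclidean norm.
 So \eqref{eq:stable} and \eqref{eq:lip} extend the bound to all $b$.
\end{proof}

We shall also use $\tau(y)=T(e^{\min\{y,-1\}})$, which inverts $\log v-v$ on $(0,1]$.
The derivative of $\log v-v$ there is at least $1-v$, so $|\tau(y)-\tau(y')|\leq\sqrt{2|y-y'|}$.
Since $\log\tau(y)=\min\{y,-1\}+\tau(y)$, we have
\begin{align}
 \label{eq:tau}
 \begin{split}
  &|\log\tau(y)-\log\tau(y')|\leq|y-y'|+\sqrt{2|y-y'|},\\
  &\tau(\log v-v)=\{1+O(\eta^2)\}v\quad\text{for }0<v\leq1+\eta^2.
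 \end{split}
\end{align}

\subsection{Comparison with local solutions}
If $n>n_0$ and $\theta\in\Theta_0$, then $q_j-q_i\geq|x_j|^2/C$ for each outlier $x_j$ and regular sample $x_i$, because $(1+\rho)(1-\rho/4)>1+\rho/4$.
Hence $\pi_j\leq e^{-\gamma|x_j|^2/C}$, and $\sum_{j>n_0}\pi_j|x_j|^p$ is negligible for every $p$, uniformly on $\Theta_0$.

\begin{lemma}
 \label{lem:compare}
 Consider a local solution of one of \eqref{P1}--\eqref{P3} with $\theta\in\Theta_0$, and let $b$ be as in Lemma~\ref{lem:local}.
 Put $u_i=m\pi_i/\sum_{k\leq n_0}\pi_k$ and $D=\{i:u_i>1-1/L\}$.
 Then $u_i\leq1+\eta^2$ for all $i$. Up to negligible errors, we have for some $\alpha$
 \begin{gather}
  \log u_i-u_i=\alpha-\frac b2|x_i|^2-e_i(u)\ \text{ for all }i,\label{eq:true}\\
  |u-\widehat u|_m\leq18\sqrt{|D|}/L.\label{eq:close}
 \end{gather}
\end{lemma}

\begin{proof}
 By \eqref{eq:entropy} and $\pi_i\leq1$, we have $r_i\geq d-2b^{-1}\log n$.
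 Then \eqref{eq:cap} gives $u_i\leq1+\eta^2$. In particular, $u\in\mathcal U$ and $3n_0>m$.

 Let $M=\sum_{j\leq n}\pi_jX_jX_j^T$ and $\Delta=\Delta(u)$.
 Then $1+r_i=X_i^TM^{-1}X_i$. The difference $M-I-\Delta$ is negligible, and it is zero if $n=n_0$.
 With $R=M^{-1}-I-B(u)$, the relation $u_i\propto e^{-br_i/2}$ reads
 \begin{align}
  \label{eq:withR}
  \log u_i-u_i=\alpha-\frac b2|x_i|^2-e_i(u)-\frac b2\Phi_i\bullet R.
 \end{align}

 \emph{Step 1: $\|M^{-1}\|\leq L^{10}$.}
 If $n>n_0$, this follows from the definition of $\Theta_0$.
 Let $n=n_0$, and suppose that $M$ has a unit eigenvector $(v_0,v^T)^T$ with eigenvalue $\sigma^2<L^{-10}$.
 We show that the weights cannot stay in so thin a slab.

 We have $R=M^{-1}\Delta^2-\chi(\Delta)$.
 Let $Q$ be the part of $M^{-1}\Delta^2$ on the eigenspaces of $M$ with eigenvalues below $1/2$.
 It is positive semidefinite, and for a constant $C_1$,
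 \begin{align*}
  \|Q\|\leq\|M^{-1}\|,\qquad \|R-Q\|_F\leq4\|\Delta^2\|_F,\qquad
  \sum_i\pi_iX_i^TQX_i=\tr(QM)\leq\mathrm{rank}\,Q\leq C_1L^2.
 \end{align*}
 We take $\sigma^2$ to be the smallest eigenvalue, so that $\|Q\|\leq\sigma^{-2}$.
 By \eqref{eq:count}, \eqref{eq:dual}, \eqref{eq:frob} and \eqref{eq:small}, there is $\alpha'$ such that
 \begin{align*}
  \log u_i=\alpha'-\frac b2|x_i|^2-\frac b2X_i^TQX_i+O(1)
 \end{align*}
 for all but $o(m)$ indices.
 Let $E=\{X^TQX\leq2C_1L^2\}$, $E'=\{X^TQX\leq1/\gamma\}$ and $\psi(t)=\min\{1,e^{\alpha'-bt/2}\}$.
 For the non-exceptional samples in $E'$, the numbers $u_i$, $\psi(|x_i|^2)$ and $\psi(|x_i|^2-1)$ agree up to constant factors.
 The set $E\subset E'$ has $\pi$-mass at least $1/2$. Therefore
 \begin{align*}
  \sum_{x_i\in E}\psi(|x_i|^2)\geq m/C,\qquad \sum_{x_i\in E'}\psi(|x_i|^2-1)\leq Cm.
 \end{align*}
 Write $E_t=E\cap\{|x|^2<t\}$, and define $E'_t$ likewise.
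 Expressing $\psi$ as an average of the indicators of its level sets, we find $t$ with $\#E_t\geq(\#E'_{t+1}+m)/C$.
 Since $dL^4=o(m)$, Lemma~\ref{lem:event}(e) gives
 \begin{align}
  \label{eq:slab}
  P(E'_{t+1})\leq CP(E_t),\qquad P(E_t)>0.
 \end{align}

 The first row of the eigenvalue equation is $(1-\sigma^2)v_0=-\mu^Tv$, and $|\mu|\leq\|\Delta\|\leq CL$. So $|v|\geq1/(CL)$.
 On $E$ we have $|v_0+v^Tx|\leq C_2L\sigma$ for a constant $C_2$, and hence $|v^Tx|\leq2$.
 Translate $E_t$ by $3C_2L\sigma k\,v/|v|^2$ for $k=1,\ldots,\lfloor L\rfloor$.
 The translates are disjoint.
 Each translation changes $|x|^2$ by at most $CL^4\sigma\leq1$, and it changes $(X^TQX)^{1/2}$ by at most $CL^3$.
 So each translate lies in $E'_{t+1}$ and has probability at least $e^{-1/2}P(E_t)$.
 This contradicts \eqref{eq:slab}.

 \emph{Step 2.}
 By Step 1 and \eqref{eq:frob}, $\|R\|_F\leq CL^{10}\eta_0\gamma^{-1/2}$.
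 By \eqref{eq:dual} and \eqref{eq:small}, the last two terms of \eqref{eq:withR} together have dual norm at most $\eta^5\sqrt m$.
 So their sum is at most $\eta^4$ in absolute value for all but $2\eta^2m$ indices.
 By \eqref{eq:tau}, $u$ is nearly radial with $\psi(t)=\tau(\alpha-bt/2)$.
 Hence $\|\Delta\|\leq\eta/2$ and $R$ is negligible, which proves \eqref{eq:true}.
 Thus $u$ solves \eqref{eq:aux} with $|\xi_i|\leq3L^{-2}\mathbf 1[i\in D]$ up to negligible errors, and \eqref{eq:close} follows from \eqref{eq:stable}.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of the first statement in Theorem~\ref{thm:main}]
 Suppose that there is a local solution in $\Theta_0$. We show that $\neff\geq(1-o(1))m$.
 If $\gamma<1/(L\sqrt d)$, every term of $\neff$ is $1-o(1)$ by Lemma~\ref{lem:event}(a), and $n_0\geq m/(1+\eta^2)$ by Lemma~\ref{lem:compare}.
 So we may assume $\gamma\geq1/(L\sqrt d)$.

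 Let $J=\{i:|e_i(u)|>L^{-2}\}$. We prove that $J$ is empty.
 We have $|e(\widehat u)|_\infty\leq C\eta$ and $|D|\leq2m$. Hence \eqref{eq:close}, \eqref{eq:lip} and \eqref{eq:count} give
 \begin{align}
  \label{eq:J}
  |J|\leq\eta(|D|+1).
 \end{align}
 Define $q$ by $\alpha-bq/2=-1$. By \eqref{eq:true},
 \begin{align}
  \label{eq:q}
  \Big|\log u_i-u_i+1+\frac b2(|x_i|^2-q)\Big|\leq2L^{-2},\qquad i\notin J.
 \end{align}
 The quantity $\log u_i-u_i$ is at most $-1$ for all $i$, and it is at least $-1-L^{-2}$ on $D$.
 Put $\omega=\sqrt d/L$ and $G(t)=\#\{|x|^2<t\}$.
 Since $L^{-2}/b\leq2\omega$, we obtain
 \begin{align*}
  G(q-8\omega)\leq|J|,\qquad |D|\leq|J|+G(q+13\omega).
 \end{align*}
 Choose $t_0=d-C\sqrt{dL}$ so that $P(|x|^2<t_0+21\omega)\leq1/n_0$.
 Above $t_0$, the logarithmic derivative of the chi-square density is at most $C\sqrt{L/d}=o(1/\omega)$.
 Hence $P(|x|^2<t+21\omega)\leq2P(|x|^2<t)+1/n_0$ for all $t$, and Lemma~\ref{lem:event}(e) gives $G(t+21\omega)\leq8G(t)+CL$.
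 Thus $|D|\leq9|J|+CL$. Together with \eqref{eq:J}, this gives $|D|=O(L)$ and then $|J|<1$.

 Now \eqref{eq:q} holds for all $i$. Applying it also to the innermost sample, we find
 \begin{align*}
  \log u_i-u_i\leq-1-\frac b2(|x_i|^2-q_{\min})+4L^{-2}.
 \end{align*}
 The indices with $\frac b2(|x_i|^2-q_{\min})>(K+1)L$ contribute $o(1)$ to $\sum_iu_i$.
 For the others, replacing $b$ by $\gamma$ changes the right side by $O(L\eta_0)$.
 By \eqref{eq:tau}, $m=\sum_iu_i\leq(1+o(1))\neff+o(1)$.
\end{proof}

\begin{proof}[Proof of the second statement in Theorem~\ref{thm:main}]
 Here $n_0\geq\neff>m$. Let $\widehat u$ be the solution in Lemma~\ref{lem:aux} for $b=\beta$.
 Suppose that $\widehat u_j>1-\varepsilon$ for some $j$, where $\varepsilon>0$ is a small constant.
 Then $h(\widehat u_j)\geq-1-\varepsilon^2$, and $|e(\widehat u)|_\infty\leq C\eta$ gives
 \begin{align*}
  h(\widehat u_i)\geq-1-2\varepsilon^2-\frac\gamma2(|x_i|^2-q_{\min})\ \text{ for all }i.
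 \end{align*}
 Since $\widehat u_i\geq(1-1/L)\tau(h(\widehat u_i))$, \eqref{eq:tau} yields $m\geq e^{-3\varepsilon}\neff$.
 This is false when $\varepsilon$ is small in terms of $\delta$. For such $\varepsilon$, we therefore have $|\widehat u|_\infty\leq1-\varepsilon$.

 \emph{Existence.}
 First omit the outliers.
 Put $\pi=\widehat u/m$, let $\mu$ and $V$ be the weighted mean and covariance, and let $\theta_1=(\mu,(1+\gamma)V)$.
 Since $\|\Delta(\widehat u)\|\leq\eta/2$, we have $|\mu|+\|(1+\gamma)V-I\|=O(\eta)$, and $B(\widehat u)=M^{-1}-I$ for $M=I+\Delta(\widehat u)$.
 Also $h(\widehat u_i)=\log\widehat u_i-\widehat u_i$, so \eqref{eq:aux} says that $\pi_i\propto e^{-\beta r_i/2}$.
 By \eqref{eq:second}, $\theta_1$ is a stationary point of $F=\log Z-\frac\beta2\log\det\Sigma$, whose local maximizers are the local solutions of \eqref{P2}.

 In \eqref{eq:second}, we can write $f_i=X_i^T\Gamma X_i$ for a symmetric $\Gamma$ with $\|\Gamma\|_F^2\leq\|M^{-1}\|^2(\|A\|_F^2+2|a|^2)$.
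 For a unit vector $v$, the vector $(\sqrt{\widehat u_i}v_i)_i$ has squared Euclidean norm at most $1-\varepsilon$ and $\ell_1$ norm at most $\sqrt m$.
 So Lemma~\ref{lem:event}(b) and duality give
 \begin{align*}
  \mathrm{Var}_\pi(f)\leq\frac1m\sum_i\widehat u_i(\Phi_i\bullet\Gamma)^2\leq\frac2\gamma(1-\varepsilon+C\eta_0)\|\Gamma\|_F^2.
 \end{align*}
 As $\log\det\Sigma$ is linear along the path, $F''\leq-\frac{\beta\varepsilon}4(\|A\|_F^2+2|a|^2)$.
 Thus $\theta_1$ is a strict local maximizer of $F$.

 The third derivatives of $F$ near $\theta_1$ are bounded by a power of $d$.
 Restoring the outliers adds to $F$ a function whose first two derivatives are negligible on $\Theta_0$.
 Hence the full objective is strictly concave on a ball of radius $d^{-C}$ around $\theta_1$. It has exactly one local maximizer $\widehat\theta$ there, at negligible distance from $\theta_1$.

 \emph{Uniqueness.}
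 For any local solution of \eqref{P2} in $\Theta_0$, we have $u_i-\widehat u_i\geq\varepsilon/2$ on $D$.
 So \eqref{eq:close} forces $D=\emptyset$, and then $u-\widehat u$ is negligible.
 The solution therefore lies in the above ball, and it equals $\widehat\theta$.

 \emph{Contamination ratio.}
 Since $m>d$, Lemma~\ref{lem:radii} allows us to assume $\ell-s>\sqrt L$. Then $\gamma=O(\sqrt{L/d})$.
 It follows that $(\gamma-\beta)(|x_i|^2-d)=O(\eta)$ and $d\Lambda_\gamma=s^2/2+o(1)$.
 By \eqref{eq:aux}, $\widehat u_ie^{-\widehat u_i}=e^{O(\eta)}\lambda w_i/(ew_{\max})$ for some $\lambda>0$, and $\lambda\leq1$ because $|\widehat u|_\infty\leq1-\varepsilon$.
 By \eqref{eq:tau}, $\widehat u_i=\{1+O(\sqrt\eta)\}v_i(\lambda)$, so the two entropies differ by $O(L\sqrt\eta)$.
 Lemma~\ref{lem:radii} and \eqref{eq:entropy} now give
 \begin{align*}
  \log\{nc(\widehat\theta)\}=\log n_0-s^2/2+d\Lambda_\gamma+o_p(1)=\log n_0+o_p(1).
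 \end{align*}
 The assertion about \eqref{P1} follows from the correspondence in Section~\ref{sec:score}.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}
\label{app:size}
\begin{proof}
 In the first statement, $s$ is bounded and $\ell\geq\sqrt{2L}$. So \eqref{eq:neff} applies, with $s\zeta_{\max}=s\ell+o_p(1)$.

 Suppose $\gamma\sqrt{dL}\to a$. Then $s\to0$, and $s\ell=\gamma\sqrt{d\log n_0}$ is bounded.
 Hence $\neff$ is of the order of $n_0$, and only the case where $n_0$ is of the order of $m$ needs attention.
 In that case $s\ell\to a\sqrt{3/2}$, because $m=d^{3/2+o(1)}$ when $a>0$. Thus $\neff/m=(1+o_p(1))n_0/n_*$.

 Suppose $\gamma=a/\sqrt d$. Then $s\ell\to\infty$, and $T(y)\sim y$ as $y\to0$ gives
 \begin{align*}
  1+\log\neff=\frac{(\ell-s)^2}2+o_p(1)=\big(\sqrt{\log n_0}-a/2\big)^2+o_p(1).
 \end{align*}
 The square equals $1+\log m$ at $n_0=n_*$, and its derivative with respect to $\log n_0$ tends to one. This proves the first statement.

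 In the second statement, $(\ell-s)/\sqrt{2L}\to\sqrt\nu-a/2$.
 Along a subsequence with $\ell-s\leq\sqrt L$, we have $\sqrt\nu-a/2<\sqrt{3/2}$, and Lemma~\ref{lem:radii} gives $\neff\leq d=o(m)$.
 Along a subsequence with $\ell-s>\sqrt L$, the constant $a$ is finite and $\log m/L\to3/2$.
 By \eqref{eq:neff} and $y\leq T(y)\leq ey$, we have $\log\neff/L\to(\sqrt\nu-a/2)^2$ in probability.
 Comparing the two limits completes the proof.
\end{proof}

\end{document}
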